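# Capacity Analysis of Majority Bundling for Graphs and Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector symbolic architecture MAP-B stores a graph by assigning a random sign vector to each vertex, multiplying the vectors along each edge, and taking a coordinate-wise majority. Clarkson, Ubaru and Yang showed that key-value pairs can be read back exactly from such a bundle. We ask whether the bundle determines an *arbitrary* graph.

It does not, in any dimension, and we determine the loss up to one logarithm. For graphs with $n$ edges on $d$ symbols, every decoder in dimension $m$ gets $\Omega(n^{1/4}+\sqrt n/\log 2m)$ edges wrong in the worst case. Conversely, every graph can be recovered up to $O(\sqrt n)$ edges in the optimal dimension $O(n\log(d^2/n))$. For bindings of three or more vectors, a constant fraction of the bindings can be lost in every dimension, while hypergraphs of maximum degree $\Delta$ can be recovered up to $O(\Delta)$ edges.

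Our main tool is a dimension-free inequality. Two homogeneous polynomials at angle $\theta$ have opposite signs with probability $\tilde\Omega(\theta)$, provided that one of them has relative influences below a small multiple of $\theta^2$.

## 1 Introduction

A *vector symbolic architecture* (VSA) builds representations of structured data from random vectors. Related symbols are *bound* together, and the resulting vectors are *bundled* into one. A standard application is to store a graph as the bundle of its edges [GL09, NHG+22, KROR21]. Binary architectures round the bundle to one bit per coordinate.

Rounding is usually treated as noise, to be overcome by increasing the dimension. This view is correct when the bundled vectors are independent. The edge vectors of a graph are dependent, since their product around any cycle is the all-ones vector. We study what rounding destroys in this situation.

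### 1.1 Background on MAP-B

Let $S\in\{\pm1\}^{m\times d}$ have independent uniform entries. Its columns are the *atomic vectors* of $d$ symbols. MAP-B has the following operations.

- **Binding** is the element-wise product.
- **Bundling** is the element-wise sign of the sum. Each zero is replaced by an independent uniform sign.

A *$k$-graph* $G$ is a family of $k$-subsets of $[d]$, called edges. Its *bundle* $b_G\in\{\pm1\}^m$ is obtained by binding the symbols of each edge and bundling all the results in one step. A *decoder* sees $S$ and $b_G$ and outputs a $k$-graph $\hat G$. Its *error* is $|G\triangle\hat G|$.

**Example.** In each coordinate, the ten edge vectors of $K_5$ sum to $10$, $2$ or $-2$. An eleventh edge cannot change the sign. So $K_5$ and $K_5$ plus any edge have the same bundle, for every $m$ and every $S$.

### 1.2 Overview of Contributions and Related Work

The worst-case loss depends sharply on the number $k$ of symbols in a binding. For $n$ bindings and a sufficiently large polynomial dimension, it is zero for $k=1$ [CUY23]. We show that it is $\tilde\Theta(\sqrt n)$ for $k=2$ and $\Theta(n)$ for $k\ge3$. The lower bounds are short constructions. Most of the work goes into the upper bound for $k=2$, which makes no assumption on the graph.

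#### 1.2.1 Connections to the Broader Computer Science Literature

Two linear forms at angle $\theta$ have opposite signs at a Gaussian point with probability $\theta/\pi$. This identity underlies hyperplane rounding [GW95], SimHash [Cha02] and one-bit compressed sensing [JLBB13, PV13]. Theorem 3 is a one-sided analog for polynomials of any fixed degree on the cube.

One-bit sensing with sign vectors is known to confuse signals with unequal weights, such as $(1,\frac12)$ and $(1,-\frac12)$. Ai, Lapanowski, Plan and Vershynin [ALPV14] showed that a small $\ell_\infty$ norm restores approximate recovery when the measurement entries are independent. Our signals have equal weights, and the obstruction comes from dependence among the entries. Random thresholds remove such obstructions in one-bit sensing [DM21], but would change the bundling operator.

Diakonikolas and Kane [DK19] proved that a polynomial threshold function is robustly determined by its low-degree Fourier coefficients. Their theorem identifies the Boolean function, whereas we must identify the polynomial. The usual transfer from Gaussian space [MOO10] has an error that is a small power of the largest influence. This is too large here, because we detect events whose probability is about the square root of that influence.

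#### 1.2.2 Other Analyses of VSA Capacity

The closest work is that of Clarkson, Ubaru and Yang [CUY23], from whom we take the hypergraph view of bindings and the link to polynomial threshold functions. They handle arbitrary hypergraphs for the unrounded architecture MAP-I. For MAP-B, they prove that dimension $O(n\log(d/\delta))$ suffices for exact membership tests in sets, and in key-value bundles where each key occurs once. The summands are independent in both cases.

Thomas, Dasgupta and Rosing [TDR21] analyze unrounded bundles of key-value pairs, and Qiu [Qiu22] analyzes unrounded graph embeddings. We know of no earlier recovery guarantee or impossibility result for majority bundles of general graphs.

## 2 Technical Overview and Statements of Results

This section states the results and describes the main ideas. Sections 3–6 contain the proofs.

**Notation and Terminology.**

- Polynomials are multilinear unless stated otherwise. Probabilities and expectations refer to a uniform point of the cube. We write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\mathbb E f^2$.
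- $\angle(f,g)\in[0,\pi]$ is the angle between $f$ and $g$, taken to be $\pi/2$ if either is zero. Its cosine is $\cos(f,g)$.
- $\operatorname{sgn}$ takes the three values $0,\pm1$, and $\operatorname{dis}(f,g)=\Pr[\operatorname{sgn}f\ne\operatorname{sgn}g]$.
- We write $f=E_if+x_i\partial_if$, where $E_if$ and $\partial_if$ do not depend on $x_i$. The *influence* of $x_i$ is $\|\partial_if\|^2$.
- $f_i^*=|E_if|+|\partial_if|$ is the larger value of $|f|$ on a cube edge in direction $i$.
- For a unit vector $u$, $Z_u$ is the linear form with coefficient vector $u$.
- The order $k$ is fixed. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on it. We set $M=\binom dk$ and assume $n\le M$.

### 2.1 Bundles as Samples of a Polynomial Threshold Function

Let $f_G(x)=\sum_{e\in G}\prod_{i\in e}x_i$. Each coordinate of $b_G$ is the sign of $f_G$ at a row of $S$. We have $\|f_G-f_H\|^2=|G\triangle H|$, and the influences of $f_G$ are the degrees of $G$. For a graph, a coordinate of $b_G$ reports whether a random cut contains fewer than half of the edges, with ties broken at random.

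### 2.2 Collisions

The polynomial of a clique can avoid a long interval around zero. Other edges can be hidden in this gap.

**Theorem 1.** *Let $n\ge15$, $d\ge2\sqrt n$ and $m\ge1$. There are graphs $G,H$ with at most $n$ edges and*
$$|G\triangle H|=\Omega\big(n^{1/4}+\sqrt n/\log 2m\big)$$
*such that $b_G=b_H$ with probability at least $0.9$. Hence every decoder has error at least $|G\triangle H|/2$, with probability at least $0.45$, on one of them.*

A third symbol in each binding lets us repeat the same collision many times.

**Theorem 2.** *Let $k\ge3$ and $r=\lfloor(k-1)/2\rfloor$. Let $n$ be a multiple of $11^r$, and let $d$ be large enough. There are $k$-graphs $G,H$ with $n$ edges each and $|G\cap H|=(10/11)^rn$ such that $\operatorname{dis}(f_G,f_H)=0$.*

**Roadmap for Proofs.** Both theorems are proved in §4.

### 2.3 Sign Disagreement and Hypergraphs of Bounded Degree

**Theorem 3.** *For each $k$ there is $c>0$ with the following property. Let $f,g$ be nonzero homogeneous polynomials of degree $k$, with $\theta=\angle(f,g)>0$. Suppose that the influences of $f$ exceeding $c\theta^2\|f\|^2$ sum to at most $c\|f\|^2$. Then*
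$$\Pr\big[fg<0,\ |f|>c\theta\|f\|,\ |g|>c\theta\|g\|\big]\ \ge\ \frac{c\,\theta}{\log^{k-1}(30/\theta)} .$$

No influence condition is placed on $g$. The threshold $c\theta^2$ cannot be raised by more than a constant factor (see §4).

Since $f$ and $g$ have the same degree, they are eigenfunctions of the cube Laplacian with the same eigenvalue. As in Sturm's comparison theorem, we consider their Wronskian $f\partial_ig-g\partial_if$. It is a flow without sources, and in the $(f,g)$-plane it always turns in the same direction about the origin. It must therefore cross the sector where the signs differ. Small influences keep it from jumping over that sector.

**Corollary 4.** *For $k$-graphs with at most $n$ edges and maximum degree at most $\Delta$, there is*
$$m=O\big(n\log(eM/n)+n^{3/4}\log(1/\delta)\big)$$
*such that maximum-likelihood decoding has error $O(\Delta)$, with failure probability at most $\delta$. If $n=|G|$ is known and $\delta$ is constant, a linear program achieves error $O(\Delta)$ with $m=\tilde O(M\sqrt{n/\Delta})$.*

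**Roadmap for Proofs.** We prove Theorem 3 in §5.1–5.2 and Corollary 4 in §5.3.

### 2.4 Arbitrary Graphs

By Theorem 2, sublinear error is impossible for unrestricted $k$-graphs when $k\ge3$. Our main result is that graphs need no restriction.

**Theorem 5.** *There is a constant $C$ such that any graphs $G,H$ with at most $n$ edges and $t=|G\triangle H|\ge C\sqrt n$ satisfy $\operatorname{dis}(f_G,f_H)\gtrsim(t/n)^{3/4}$.*

**Theorem 6.** *For graphs with at most $n$ edges, there is*
$$m=O\big(n\log(d^2/n)+n^{3/4}\log(1/\delta)\big)$$
*such that maximum-likelihood decoding has error $O(\sqrt n)$, with failure probability at most $\delta$. For large $n\le M/2$ and $\delta\le1/2$, any decoder with this guarantee needs $m=\Omega(n\log(d^2/n))$.*

Theorem 5 depends on exact arithmetic. If $Y$ is a sum of many variables, then $x_1Y$ and $(2x_1+x_2)Y$ always have the same sign, so the theorem fails for multigraphs. Also, $x_1Y$ and $(x_1+x_2)Y$ differ in sign only through ties.

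Theorem 3 applies unless a few vertices of high degree meet many edges. In that case we fix their variables. What remains has a large linear part that is spread over many variables, and we use the following lemma.

**Lemma 7.** *For each $\kappa\in(0,1]$ there is $c>0$ with the following property. Let $f,g$ have degree at most two, with all their quadratic terms supported on a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Let $\theta=\angle(f,g)$. If some unit vector $u$ satisfies*
$$|\cos(f,Z_u)|\ge\kappa\qquad\text{and}\qquad\|u\|_\infty\le c\min\{\theta,\Delta^{-1/2}\},$$
*then $\operatorname{dis}(f,g)\ge c\,\theta^{3/2}$.*

For graphs resembling complete bipartite graphs, the two restricted polynomials are usually almost parallel. We then change the fixed variables one at a time, and use integrality to show that they cannot stay almost parallel along the way.

**Roadmap for Proofs.** We prove Lemma 7 in §6.1, Theorem 5 in §6.2–6.4, and Theorem 6 in §6.5.

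### 2.5 Summary of Contributions

The table gives the decoding error for $n$ bindings. All upper bounds hold in dimension $O(n\log d)$, with a small constant failure probability.

| Stored object | Achievable error | Unavoidable error | Reference |
|---|---|---|---|
| Set, or key-value pairs | $0$ | | [CUY23] |
| Graph | $O(\sqrt n)$ | $\Omega(n^{1/4}+\sqrt n/\log2m)$ | Thms. 6, 1 |
| $k$-graph, $k\ge3$ | $n$ (trivial) | $\Omega(n)$ for every $m$ | Thm. 2 |
| $k$-graph of degree $\le\Delta$ | $O(\Delta)$ | | Cor. 4 |

We do not close the logarithmic gap for graphs, and we do not give an efficient decoder in the optimal dimension. Two steps use compactness, so the constants in the upper bounds are not explicit.

## 3 Preliminaries and Probabilistic Inequalities

**Theorem 8** (Hypercontractivity; see [O'D14, MOO10]). *Let $f$ be multilinear of degree at most $k$ in independent variables, each a uniform sign or a standard Gaussian. Then $\|f\|_q\le(q-1)^{k/2}\|f\|$ for $q\ge2$.*

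For bounded degrees, the Hölder and Paley–Zygmund inequalities then give $\|fg\|\lesssim\|f\|\|g\|$ and $\mathbb E|f|\gtrsim\|f\|$. They also give $\Pr[|f|>\|f\|/2]\gtrsim1$ for $f\ne0$. The last bound settles our disagreement claims when $g$ is zero or a negative multiple of $f$, so we omit those cases below.

**Theorem 9** (Erdős [Erd45]). *If $r$ coefficients of a linear form have magnitude at least $w>0$, then the form lies in a given interval of length $\ell\ge w$ with probability $O(\ell/(w\sqrt r))$.*

**Lemma 10.** *Let $f,g$ have coefficients in $\{0,\pm1\}$, with $n=\|f\|^2\ge\|g\|^2>0$ and $t=\|f-g\|^2$. Then $\angle(f,g)^2\ge t/(2n)$.*

*Proof.* Let $w=\langle f,g\rangle$. If $w\le0$, the angle is at least $\pi/2$, and $t\le4n$. Otherwise $w\le\|g\|^2$ and $t\le2(n-w)$, so $\sin^2\angle(f,g)\ge1-w/n\ge t/(2n)$. ∎

**Lemma 11.** *Let $\mathcal C$ be a class of $k$-graphs with at most $n$ edges. Suppose $\operatorname{dis}(f_G,f_H)\gtrsim(t/n)^{3/4}$ whenever $G,H\in\mathcal C$ and $t=|G\triangle H|\ge t_0>0$. Then there is $m=O(n\log(eM/n)+n^{3/4}\log(1/\delta))$ such that, for each $G\in\mathcal C$, maximum likelihood over $\mathcal C$ has error below $t_0$ with probability at least $1-\delta$.*

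*Proof.* Let $L_H$ be the likelihood of the observed bundle under $H$, given $S$. The ratio $\sqrt{L_H/L_G}$ is a product of $m$ independent factors. Given its row of $S$, a factor has mean $1$ if the two values of $\operatorname{sgn}$ agree, and mean at most $2^{-1/2}$ otherwise. By Markov's inequality,
$$\Pr[L_H\ge L_G]\le\exp\big(-m\operatorname{dis}(f_G,f_H)/4\big).$$
At most $(eM/t)^t$ candidates lie at distance $t$, and $t\le2n$. Since
$$t\log(e^2M/t)=t\log(eM/n)+t\log(en/t)\lesssim(t/n)^{3/4}\,n\log(eM/n),$$
the stated $m$ makes their total probability at most $\delta e^{-t}$. Now sum over $t\ge t_0$. ∎

## 4 Analysis of Collisions

Let $a\ge2$ be an integer, $N=a^2+1$ and $X=x_1+\dots+x_N$. The polynomial of $K_N$ is $q=(X^2-N)/2$. By parity, either $|X|\le a-1$ or $|X|\ge a+1$. Hence
$$|q|\ge a\quad\text{everywhere.}\tag{1}$$

*Proof of Theorem 1.* Take $a$ maximal with $\binom{N+1}2\le n$. Then $a\asymp n^{1/4}$ and $N+2\le d$. For $r\le a^2$, form $G$ by joining a new vertex to $r$ vertices of $K_N$. Form $H$ in the same way with a different new vertex, so that $|G\triangle H|=2r$.

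Each of $f_G-q$ and $f_H-q$ is a sum of $r$ independent signs. By (1), the bundles always agree if $r=a-1$. For general $r$, Hoeffding's inequality shows that they differ with probability at most $4m\exp(-a^2/2r)$. So we may take $r=\max\{a-1,\lfloor a^2/(2\log40m)\rfloor\}$. ∎

*Proof of Theorem 2.* Take $r$ copies $q_j$ of the polynomial of $K_5$ and $2r$ quadratic monomials $e_j,e_j'$, all on disjoint variables. Let $Y$ be a sum of $n/11^r$ distinct monomials of degree $k-2r$ in further variables. Define
$$f_G=Y\prod_{j\le r}(q_j+e_j),\qquad f_H=Y\prod_{j\le r}(q_j+e_j').$$
Each has $n$ terms, and their common terms are those of $Y\prod_jq_j$. By (1) with $a=2$, both have the sign of $Y\prod_j q_j$ everywhere. ∎

The same parity argument shows that the polynomials of $K_{a^2-1}\subset K_{a^2}$ never have strictly opposite signs. Their squared angle and their relative influences are all of order $a^{-2}$. Thus the influence threshold in Theorem 3 has the right order.

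## 5 Analysis of Sign Disagreement via the Wronskian

Given nonzero $f,g$ at angle $\theta\in(0,\pi)$, write
$$F=f/\|f\|,\qquad g/\|g\|=F\cos\theta+R\sin\theta,$$
with $F,R$ orthonormal. For $\lambda\in[0,1]$, put $P=F+\lambda R$ and $s=\operatorname{sgn}P$. A cube edge in direction $i$ is *crossing* if $\partial_is\ne0$ on it. On such an edge $|E_iP|\le|\partial_iP|$, and $\partial_is$ has the sign of $\partial_iP$.

### 5.1 Crossing Edges

In this subsection, $f$ and $g$ have degree at most $k$ and need not be homogeneous.

**Lemma 12.** *If each $Q_i$ has degree at most $k$ and does not depend on $x_i$, then*
$$\sum_i\mathbb E\,|Q_i\,\partial_iP\,\partial_is|\lesssim\Big(\sum_i\|Q_i\|^2\|\partial_iP\|^2\Big)^{1/2}.$$

*Proof.* Omit indices with $Q_i=0$, and set $V_i=(\|Q_i\|+Q_i^2/\|Q_i\|)\,\partial_iP$. The left side is at most
$$\sum_i\mathbb E[V_i\,\partial_is]=\mathbb E\Big[s\sum_ix_iV_i\Big]\le\Big\|\sum_ix_iV_i\Big\|.$$
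A monomial occurs in $x_iV_i$ only if it contains $x_i$ and has degree at most $3k$. So the last norm is at most $(3k\sum_i\|V_i\|^2)^{1/2}$. Finally, $\|V_i\|\lesssim\|Q_i\|\|\partial_iP\|$ by Theorem 8. ∎

Fix $0<\varepsilon\le\min\{1,\theta\}$ and $\mu\ge0$. Call an edge in direction $i$ *slow* if
$$\varepsilon R_i^*>6|\partial_iP|+3\mu .$$

**Lemma 13.** *Let the weights be either $w_i=|\partial_iF|+|\partial_iR|$, or $w_i=|u_i|$ for a unit vector $u$. Suppose that for almost all $\lambda\in[\varepsilon/3,2\varepsilon/3]$,*
$$\sum_i\mathbb E\big[w_iR_i^*|\partial_is|\,\mathbf 1_{\rm slow}\big]\ge b>0 .$$
*Then, with a constant depending only on $k$ and $b$,*
$$\Pr\big[fg<0,\ |f|>\mu\|f\|,\ |g|>\mu\|g\|/2\big]\gtrsim\varepsilon/\log^{k-1}(10/\varepsilon).$$

*Proof.* Let $\mathcal D$ be the set where $F$ and $F+\varepsilon R$ have opposite signs and magnitudes above $\mu$. Since $\arctan\varepsilon\le\theta<\pi$, the polynomial $g/\|g\|$ is a nonnegative combination of $F+\varepsilon R$ and $-F$. By the triangle inequality, the two coefficients sum to at least $1/2$. So $\mathcal D$ is contained in the event of interest.

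Fix an edge that is slow and crossing for some $\lambda$ in the given range. Let $x$ be an endpoint with $|R(x)|=R_i^*$. Then $|P(x)|\le2|\partial_iP|$, so both $\lambda|R(x)|$ and $(\varepsilon-\lambda)|R(x)|$ exceed $|P(x)|+\mu$. Since $F=P-\lambda R$ and $F+\varepsilon R=P+(\varepsilon-\lambda)R$, we get $x\in\mathcal D$.

Every $\lambda$ for which this edge is crossing satisfies $|F(x)+\lambda R(x)|\le2(|\partial_iF|+|\partial_iR|)$. These values of $\lambda$ have measure at most $4(|\partial_iF|+|\partial_iR|)/R_i^*$. Integrating the hypothesis over $\lambda$ gives
$$\frac{b\varepsilon}3\le8\,\mathbb E\Big[\mathbf 1_{\mathcal D}\sum_iw_i\big(|\partial_iF|+|\partial_iR|\big)\Big]\lesssim\mathbb E[\mathbf 1_{\mathcal D}\,\Gamma],$$
where $\Gamma=1+\sum_i\big((\partial_iF)^2+(\partial_iR)^2\big)$. Theorem 8 gives $\|\Gamma\|_q\lesssim q^{k-1}$. Hölder's inequality with $q=\log(10/\varepsilon)$ finishes the proof. ∎

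### 5.2 The Flow Around the Origin

Now let $f,g$ be homogeneous of degree $k$. Define
$$W_i=F\,\partial_iR-R\,\partial_iF=(E_iP)\,\partial_iR-(E_iR)\,\partial_iP .$$
Thus $W_i$ depends on neither $x_i$ nor $\lambda$. Euler's identity gives
$$\sum_ix_iW_i=kFR-kRF=0.\tag{2}$$

We first show that this flow is not small. The restriction to Gaussian circles in the proof is a device used by Kane [Kan11].

**Lemma 14.** *If all influences of $F$ are below a sufficiently small constant, then $\sum_i\|W_i\|^2\gtrsim1$.*

*Proof.* Real trigonometric polynomials $\alpha,\beta$ of degree at most $k$ satisfy
$$\big(\alpha(0)\beta(\pi/2)-\alpha(\pi/2)\beta(0)\big)^2\lesssim\int_0^{2\pi}(\alpha\beta'-\alpha'\beta)^2.\tag{3}$$
Indeed, both sides scale by the squared determinant under a linear change of the pair, so it suffices to consider orthonormal pairs. These form a compact set. The right side is positive on this set, since analytic functions with zero Wronskian are linearly dependent.

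Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $\xi_\omega=\xi\cos\omega+\xi'\sin\omega$. Apply (3) to $F(\xi_\omega)$ and $R(\xi_\omega)$. The left side has mean $2$. The derivative of $\xi_\omega$ in $\omega$ is a standard Gaussian vector independent of $\xi_\omega$. So the right side has mean $2\pi\sum_i\mathbb E\,W_i(\xi)^2$, where $W_i$ is regarded as a formal, non-multilinear polynomial. This proves the bound for Gaussian inputs.

Now replace the Gaussians by signs, one at a time. As a polynomial in $x_j$, $W_i$ has degree at most two, and the coefficient of $x_j^2$ is $\partial_jF\,\partial_i\partial_jR-\partial_jR\,\partial_i\partial_jF$. Signs and Gaussians share their first three moments. So replacing $x_j$ changes $\mathbb EW_i^2$ by twice the mean square of this coefficient. By Theorem 8, the total change over all $i$ and $j$ is
$$O\Big(\sum_j\|\partial_jF\|^2\|\partial_jR\|^2\Big)=O\big(\max_j\|\partial_jF\|^2\big).\qquad∎$$

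**Lemma 15.** *For all but finitely many $\lambda\in[0,1]$,*
$$\sum_i\mathbb E\big[|\partial_iP|\,R_i^*\,|\partial_is|\big]\gtrsim\sum_i\|W_i\|^2 .$$

*Proof.* Excluding finitely many $\lambda$, we may assume that $P$ vanishes only where $F=R=0$. Put $\vartheta=\arctan(R/P)$, with $\vartheta=0$ at those points. By (2),
$$\sum_i\mathbb E[W_i\,\partial_i\vartheta]=\mathbb E\Big[\vartheta\sum_ix_iW_i\Big]=0.\tag{4}$$

Consider an edge with $W_i\ne0$. Let $z^\pm$ be the values of $(P,R)$ at its endpoints $x_i=\pm1$, and let $\rho_i=|z^+||z^-|$. Then $2W_i=\det(z^-,z^+)$, so $P$ is nonzero at both endpoints. There are two possibilities.

- If the edge is not crossing, then $2W_i=\rho_i\sin(2\partial_i\vartheta)$ with $|2\partial_i\vartheta|<\pi$. Hence $W_i\,\partial_i\vartheta\ge W_i^2/\rho_i$.
- If the edge is crossing, then $|\partial_is|=1$, $\;W_i\,\partial_i\vartheta\ge-\frac\pi2|W_i|$, and $W_i^2/\rho_i\le\frac12|W_i|$.

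Counting edges with $W_i=0$ as zero, (4) gives
$$\sum_i\mathbb E[W_i^2/\rho_i]\le\frac{\pi+1}2\sum_i\mathbb E\,|W_i\,\partial_is| .$$
On a crossing edge $|W_i|\le|\partial_iP|R_i^*$, which bounds the right side as required.

For the left side, Theorem 8 gives $\mathbb E[W_i^2\rho_i]\le\|W_i\|_4^2\,\|P^2+R^2\|\lesssim\|W_i\|^2$. By Cauchy–Schwarz,
$$\Big(\sum_i\|W_i\|^2\Big)^2\le\sum_i\mathbb E[W_i^2/\rho_i]\cdot\sum_i\mathbb E[W_i^2\rho_i]\lesssim\sum_i\mathbb E[W_i^2/\rho_i]\cdot\sum_i\|W_i\|^2.\qquad∎$$

*Proof of Theorem 3.* Take $\varepsilon=c_1\theta$ and $\mu=2c\theta$, where $c_1$ is small and $c$ is much smaller than $c_1^2$. Let $B$ be the set of variables whose influence in $F$ exceeds $c\theta^2$. All influences of $F$ are at most $\pi^2c$. By Lemmas 14 and 15, there is $b>0$ depending only on $k$ such that, for almost all $\lambda\in[0,\varepsilon]$,
$$\sum_i\mathbb E\big[|\partial_iP|R_i^*|\partial_is|\big]\ge2b.$$

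Apply Lemma 12 with $Q_i=E_iR$ and with $Q_i=\partial_iR$, for $i\in B$. It shows that the directions in $B$ contribute
$$\lesssim\Big(\sum_{i\in B}\|\partial_iP\|^2\Big)^{1/2}\lesssim\sqrt c+\varepsilon .$$
On edges that are not slow, $R_i^*\le(6|\partial_iP|+3\mu)/\varepsilon$. By Lemma 12 with $Q_i=\partial_iP$ and with $Q_i=1$, such edges in directions outside $B$ contribute
$$\lesssim\frac1\varepsilon\Big(\sum_{i\notin B}\|\partial_iP\|^4\Big)^{1/2}+\frac\mu\varepsilon\lesssim\frac{\sqrt c\,\theta+\varepsilon^2+\mu}{\varepsilon}.$$
Our choice of constants makes these two contributions total at most $b$. So the slow edges contribute at least $b$. Since $|\partial_iP|\le|\partial_iF|+|\partial_iR|$, Lemma 13 applies. ∎

### 5.3 Decoding Hypergraphs of Bounded Degree

*Proof of Corollary 4.* Let $G,H$ be in the class, with $|G|\ge|H|$ and $t=|G\triangle H|\ge2\Delta/c$. By Lemma 10, no influence of $f_G$ exceeds $c\theta^2\|f_G\|^2$. Theorem 3 gives $\operatorname{dis}(f_G,f_H)\gtrsim\theta^{3/2}\gtrsim(t/n)^{3/4}$. Lemma 11 then gives the first claim.

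For the second claim, put $\theta_0=\sqrt{\Delta/(cn)}$. If $\theta_0>1$, any output with $n$ edges has error $O(\Delta)$. Otherwise, solve for a homogeneous $g$ of degree $k$ such that the numbers $(b_G)_\ell\,g(S_{\ell*})$ are nonnegative and sum to $1$. Output the $n$ edges with the largest coefficients in $g$.

By Theorem 3, each set $\{x:f_G(x)g(x)<0\}$ with $g\neq0$ and $\angle(f_G,g)\ge\theta_0$ has measure at least some $p=\tilde\Omega(\theta_0)$. These sets are preimages of homogeneous halfspaces in $\mathbb R^M$, so their VC dimension is at most $M$. By the $\varepsilon$-net theorem [HW87], $\tilde O(M/p)$ random rows hit all of them with the required probability.

On this event $f_G$ is nonzero on some row, so the program is feasible. Moreover, every solution has $\angle(f_G,g)<\theta_0$. Rescale $g$ so that $\|f_G-g\|^2\le\theta_0^2n$. The output is an $n$-edge $k$-graph whose polynomial is closest to $g$. Its error is therefore at most $4\theta_0^2n=O(\Delta)$. ∎

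## 6 Analysis of Arbitrary Graphs

### 6.1 Quadratics with a Spread-Out Linear Part

*Proof of Lemma 7.* Use the notation of §5, with $\varepsilon=\kappa\theta/(2\pi)$ and $\mu=0$. Put $Z=Z_u$, and replace $u$ by $-u$ if necessary. For $\lambda\le\varepsilon$ we then have
$$\langle P,Z\rangle\ge\kappa/2,\qquad\|P\|\le2,\qquad\operatorname{dist}(R,\mathbb RP)\ge1/2.$$
We claim that there is $b=b(\kappa)>0$ such that
$$\Phi:=\sum_i|u_i|\,\mathbb E\big[R_i^*|\partial_is|\big]\ge2b\quad\text{whenever }\Delta\|u\|_\infty^2\le b.\tag{5}$$
This suffices. By Lemma 12, the edges that are not slow contribute $O(\|u\|_\infty/\varepsilon)$ to $\Phi$. This is at most $b$ for small $c$, so Lemma 13 applies.

We prove (5) by Stein's method. If it fails, there is a sequence of instances with $\Delta\|u\|_\infty^2\to0$ and $\Phi\to0$. Pass to a subsequence along which $\langle P,Z\rangle\to\alpha>0$, $\langle R,Z\rangle\to\beta$, and $(Z,P,R)$ converges in law. By Theorem 8, all moments converge too.

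Let $\partial_u=\sum_iu_i\partial_i$, and let $P_{ij}$ denote the quadratic coefficients of $P$. Then $\partial_uP$ has mean $\langle P,Z\rangle$ and variance
$$\sum_j\Big(\sum_iu_iP_{ij}\Big)^2\le2\Delta\|u\|_\infty^2\|P\|^2\to0.$$
So $\partial_uP\to\alpha$ in $L^2$, and likewise $\partial_uR\to\beta$.

Let $\chi$ be a bounded function on $\mathbb R^3$ with bounded first and second derivatives, evaluated at $(Z,P,R)$. Taylor's theorem gives
$$\partial_u\chi=(1,\alpha,\beta)\cdot\nabla\chi+o(1)\quad\text{in }L^1.\tag{6}$$
Here the second-order remainder is $O(\|u\|_\infty)$, because $Z,P,R$ have bounded total influence. We also have the exact identity $\mathbb E[Z\chi]=\mathbb E[\partial_u\chi]$.

Put $N=P-\alpha Z$ and $Q=R-\beta Z$, and take $\chi=\exp(\mathrm i(aZ+a'N+a''Q))$. The limiting characteristic function $\Psi(a,a',a'')$ of $(Z,N,Q)$ then satisfies $\partial\Psi/\partial a=-a\Psi$. So in the limit, $Z$ is a standard Gaussian independent of $(N,Q)$.

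Now take $\psi(r)=r^2/(1+r^2)$, so that $0\le\psi(r)\le|r|$. Then
$$\Phi\ge\sum_iu_i\,\mathbb E\big[(E_i\psi(R))\,\partial_is\big]=\mathbb E\big[s\,\big(Z\psi(R)-\partial_u\psi(R)\big)\big].$$
The limiting law of $P$ has no atoms. By (6), the right side tends to
$$\mathbb E\big[\operatorname{sgn}(\alpha Z+N)\,\big(Z\psi(\beta Z+Q)-\beta\psi'(\beta Z+Q)\big)\big]=2\,\mathbb E\big[\varphi(N/\alpha)\,\psi(Q-\beta N/\alpha)\big].$$
Here $\varphi$ is the Gaussian density, and we have integrated over $Z$. The variable $Q-\beta N/\alpha=R-\beta P/\alpha$ has second moment at least $1/4$. So the limit is positive, contradicting $\Phi\to0$. ∎

### 6.2 Removing a Degenerate Pair

We will need the difference $f_H-f_G$ to be large at the same time as certain linear forms. This can fail, because $(x_p+x_q)(x_p-x_q)=0$. We show that this is the only obstacle, and that one substitution removes it. Write $h_e$ for the coefficients of a quadratic form $h$.

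**Lemma 16.** *For a linear form $\ell=\sum_i\ell_ix_i$ and a quadratic form $h$,*
$$\|\ell h\|^2\ge\sum_eh_e^2\Big(\|\ell\|^2-2\sum_{i\in e}\ell_i^2\Big).$$

*Proof.* We use the commutation relation for raising and lowering operators on the Boolean lattice (cf. [Pro82]). The operators $U=\sum_i\ell_ix_iE_i$ and $D=\sum_i\ell_i\partial_i$ are adjoint, and $Uh$ is the cubic part of $\ell h$. Hence
$$\|\ell h\|^2\ge\|Uh\|^2\ge\langle h,(DU-UD)h\rangle.$$
The operator $DU-UD$ multiplies the monomial of $e$ by $\sum_{i\notin e}\ell_i^2-\sum_{i\in e}\ell_i^2$. ∎

We view a quadratic form with coefficients in $\{0,\pm1\}$ as a signed graph.

**Lemma 17.** *Let $G,H$ have at most $n$ edges, with $t=|G\triangle H|$ sufficiently large. There are signed graphs $f,g$ with at most $n$ edges, and constants $e_f,e_g\in\{0,-1\}$, such that the following hold for $h=g-f$.*

1. *$\|h\|^2\ge t$, and $\operatorname{dis}(f_G,f_H)\ge\frac12\operatorname{dis}(f+e_f,g+e_g)$.*
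2. *$\|\ell h\|^2\ge\|\ell\|^2\|h\|^2/10$ whenever $\ell$ is a sum of some of the terms of one $\partial_jf$ or one $\partial_jg$.*
3. *Either there are no negative edges and $e_f=e_g=0$, or some vertex $p$ lies on every negative edge and has degree at least $\|h\|^2/5$ in both $f$ and $g$.*

*Proof.* Property 2 is trivial if $\ell$ has one term. If it has $r\ge5$ terms, Lemma 16 gives $\|\ell h\|^2\ge(r-4)\|h\|^2$. If it has $r\in\{3,4\}$ terms, Lemma 16 gives $\|\ell h\|^2\ge(r-2)\|h\|^2-48$, since $|h_e|\le2$. So only forms with two terms need attention. For these,
$$\tfrac12\|(x_i\pm x_j)h\|^2=\sum_{l\ne i,j}(h_{il}\pm h_{jl})^2+\sum_{e\cap\{i,j\}=\emptyset}h_e^2+h_{ij}^2.\tag{7}$$

Let $h^0=f_H-f_G$. If $\|(x_p+x_q)h^0\|^2\ge t/5$ for all $p\ne q$, take $f=f_G$, $g=f_H$ and $e_f=e_g=0$.

Otherwise, fix a violating pair $p,q$. Call a vertex $l$ *special* if $h^0_{pl}=-h^0_{ql}\ne0$, and let $r$ be the number of special vertices. By (7), $t-2r<t/10$, so $r>0.45t$. Substitute $x_q=-x_p$ in $f_G$ and $f_H$, and call the results $f+e_f$ and $g+e_g$.

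For special $l$, the edge $pl$ now occurs in both $f$ and $g$, with opposite signs. Also $4r\le\|h\|^2\le4r+(t-2r)\le2t$. This gives properties 1 and 3. Finally, $h_{pl}=\pm2$ for special $l$, while the coefficients of $h$ away from $p$ have magnitude at most $1$. So for every pair $i,j$, the right side of (7) is at least $r-2\ge\|h\|^2/10$. ∎

### 6.3 Conditioning on the Vertices of High Degree

**Restatement of Theorem 5.** *If $G,H$ have at most $n$ edges and $t=|G\triangle H|\ge C\sqrt n$, then $\operatorname{dis}(f_G,f_H)\gtrsim(t/n)^{3/4}$.*

*Proof.* The hypothesis forces $t$ to be large when $C$ is large. Apply Lemma 17. Exchanging $f$ and $g$ if necessary, redefine $n=\|f\|^2\ge\|g\|^2$ and $t=\|h\|^2$. Then $C\sqrt n\le t\le4n$. It suffices to prove
$$\operatorname{dis}(f+e_f,g+e_g)\gtrsim(t/n)^{3/4}.\tag{8}$$
Let $c_0$ be the constant of Theorem 3 for $k=2$. Let $B$ be the set of vertices whose degree in $f$ exceeds $c_0t/2$, so that $|B|\lesssim n/t$.

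**Case 1: the degrees of $B$ in $f$ sum to at most $c_0n$.** Lemma 10 and Theorem 3 give (8) when $e_f=e_g=0$. Otherwise $\|g\|^2\ge t/5$, so $\|f\|\le4\|g\|$. The margins $c_0\theta\|f\|$ and $c_0\theta\|g\|$ are then $\gtrsim\sqrt t$. They exceed $1$, so the constants do not change the signs.

**Setup for the remaining cases.** Let $X$ be the set of vertices of degree above $\tau t$ in $f$ or in $g$, where $\tau$ is a small constant. Let $L$ be its complement. We will choose a large constant $K$, then $\tau$, and then $C$. No implicit constant below depends on $\tau$ or $C$, and only those in Case 3 depend on $K$.

The set $X$ contains $B$, and it contains the vertex $p$ of Lemma 17 if there is one. Since $|X|\le4n/(\tau t)$, taking $C$ large makes both $|X|^2/n$ and $|X|/t$ as small as we wish. In particular, $f$ has at least $c_0n/2$ edges between $B$ and $L$.

For $x\in\{\pm1\}^X$, let $f^x$ and $g^x$ be the restrictions of $f+e_f$ and $g+e_g$. These are polynomials in the variables of $L$. Put
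$$h^x=g^x-f^x,\qquad\theta_x=\angle(f^x,g^x),\qquad\nu(x)=\operatorname{dis}(f^x,g^x).$$
The left side of (8) is $\mathbb E\,\nu(x)$.

For $j\in L$, let $\phi_j(x)$, $\gamma_j(x)$ and $\eta_j(x)$ be the linear coefficients of variable $j$ in $f^x$, $g^x$ and $h^x$. They are linear forms in $x$. Let $J$ be the set of $j\in L$ for which $\eta_j$ is not identically zero. Then $|J|\le t$.

Call a unit vector $u\in\mathbb R^L$ *flat* if $\|u\|_\infty\lesssim t^{-1/2}$. We use the following three facts, each a bounded number of times.

- **(F1)** If $u$ is flat, $\theta_x\gtrsim1$, and $f^x$ or $g^x$ has $|\cos(\cdot,Z_u)|\gtrsim1$, then $\nu(x)\gtrsim1$.
- **(F2)** Let $u$ be flat, $\|h^x\|\asymp\sqrt t$ and $\sqrt t\lesssim\|f^x\|\lesssim\sqrt n$. If $|\cos(f^x,Z_u)|$ is $\gtrsim1$ and differs from $|\cos(h^x,Z_u)|$ by $\gtrsim1$, then $\nu(x)\gtrsim(\sqrt t/\|f^x\|)^{3/2}$.
- **(F3)** If $0\le\Lambda(x)\le\|f^x\|$ and $\mathbb E[\Lambda\|h^x\|]\gtrsim\sqrt{nt}$, then with probability $\gtrsim1$ we have both $\Lambda\asymp\|f^x\|\asymp\sqrt n$ and $\|h^x\|\asymp\sqrt t$.

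Facts (F1) and (F2) follow from Lemma 7 with $\Delta=2\tau t$, once $\tau$ is small and $C$ is large. For (F2), the lines spanned by $f^x$ and $h^x$ make an angle $\gtrsim1$, so
$$\sin\theta_x=\frac{\operatorname{dist}(h^x,\mathbb Rf^x)}{\|g^x\|}\gtrsim\frac{\sqrt t}{\|f^x\|}\gtrsim\sqrt{\frac tn}\ge\frac C{\sqrt t}.$$
For (F3), Theorem 8 gives $\mathbb E\|f^x\|^4\lesssim n^2$ and $\mathbb E\|h^x\|^4\lesssim t^2$. Apply Paley–Zygmund to $\Lambda\|h^x\|$, and then Markov's inequality to the two norms.

Let $a_j$ be the number of neighbors of $j$ in $B$, in the signed graph $f$. Put $\sigma=\sum_{j\in L\setminus J}a_j$.

**Case 2: $\sigma\ge c_0n/4$.** For $j\in L\setminus J$, let $u_j=\pm\sqrt{a_j/\sigma}$, with the sign chosen so that $u_j\phi_j(x)\ge0$. Set $u_j=0$ on $J$. This vector is flat because $a_j\le|B|$, and it satisfies $\cos(h^x,Z_u)=0$.

By property 2 of Lemma 17 and Theorem 8,
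$$\mathbb E\big[|\phi_j|\,\|h^x\|\big]\ge\mathbb E|\phi_jh|-\|\phi_j\|\gtrsim\|\phi_j\|\sqrt t\ge\sqrt{a_jt}.\tag{9}$$
So $\Lambda=\langle f^x,Z_u\rangle$ satisfies $\mathbb E[\Lambda\|h^x\|]\gtrsim\sqrt{\sigma t}$. Now (F3) and (F2) give (8).

From here on, $f$ has at least $c_0n/4$ edges between $B$ and $J$. Since $|B|\lesssim n/t$, this implies $|J|\asymp t$.

**Case 3: $n\le Kt$.** For at least half of the $j\in J$, the forms $\phi_j$ and $\gamma_j$ have $O(1)$ terms.

A linear form $\phi$ with coefficients in $\{0,\pm1\}$ is determined by $\operatorname{sgn}\phi$. Indeed, by symmetry among its terms, $\mathbb E[x_i\operatorname{sgn}\phi]$ has the same three-valued sign as the coefficient of $x_i$. So $\operatorname{dis}(\phi_j,\gamma_j)\gtrsim1$ for each of these $j$.

It follows that, with probability $\gtrsim1$, there are $\gtrsim t$ indices with $\operatorname{sgn}\phi_j(x)\ne\operatorname{sgn}\gamma_j(x)$, and also $\|f^x\|,\|g^x\|\lesssim\sqrt t$. For such an $x$, either $\phi_j(x)\ne0$ for half of these indices, or $\gamma_j(x)\ne0$ for half of them. Assume the first, since the second is symmetric.

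Let $u$ be proportional to $\operatorname{sgn}\phi_j(x)$ on these indices, and zero elsewhere. Then $u$ is flat, $\cos(f^x,Z_u)\gtrsim1$ and $\cos(g^x,Z_u)\le0$. Hence $\theta_x\gtrsim1$, and (F1) gives (8).

### 6.4 A Walk on the Vertices of High Degree

It remains to treat **Case 4: $n>Kt$.**

Delete from $B$ the vertex $p$, the vertices with fewer than $c_2t$ neighbors in $J$, and the vertices of degree above $t/c_2$. (Neighbors and degrees refer to $f$.) This removes $O(c_2n)+t$ of the edges between $B$ and $J$. For a small constant $c_2$ and large $K$, at least $c_0n/8$ edges remain. So the remaining set $B'$ has size $a\asymp n/t$, which is large when $K$ is large.

Let $u$ be the normalized indicator of $J$, which is flat. Put $Z=Z_u$ and
$$A(x)=\langle f^x,Z\rangle=\sum_{i\in X}A_ix_i .$$
We have $|A_i|\le\sqrt t$ for all $i$. Edges between $B'$ and $J$ are positive, so $A_i\ge c_2\sqrt t$ for $i\in B'$. Hence $\|A\|^2\asymp n$, and Lemma 16 gives $\|Ah\|^2\ge(\|A\|^2-4t)\,t\gtrsim nt$. As in (9), we get $\mathbb E[|A|\,\|h^x\|]\gtrsim\sqrt{nt}$.

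Apply (F3), Chebyshev's inequality, and the symmetry $x\mapsto-x$, which preserves the norms and negates $A$. We obtain a set $\mathcal T$ of measure $\gtrsim1$ on which
$$A(x)\asymp\|f^x\|\asymp\sqrt n,\qquad\|h^x\|\asymp\sqrt t,\qquad\Big|\sum_{i\in B'}x_i\Big|\lesssim\sqrt a .$$
In particular, $\cos(f^x,Z)\ge\kappa_0$ on $\mathcal T$ for some $\kappa_0\gtrsim1$. If $|\cos(h^x,Z)|\le\kappa_0/2$ on half of $\mathcal T$, then (F2) gives (8). So we may shrink $\mathcal T$ and assume that $|\langle h^x,Z\rangle|\gtrsim\sqrt t$ on it.

**The walk.** Choose $x^{(0)}$ uniformly from $\mathcal T$. At step $l$, choose $i_l$ uniformly among the coordinates of $B'$ that equal $+1$, and flip it to obtain $x^{(l+1)}$. Each step lowers $A$ by at least $2c_2\sqrt t$. We can therefore fix $N\asymp\sqrt a$ so that $A(x^{(N)})<0$ always. Write $f^{(l)},h^{(l)}$ for the restrictions at $x^{(l)}$, and put $d_l=\|f^{(l+1)}-f^{(l)}\|$.

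A step sends the uniform law on one level of $\{\pm1\}^{B'}$ to the uniform law on the next level. The walk stays within $O(\sqrt a)$ levels of the middle, where all levels have comparable sizes. Thus the law of each $x^{(l)}$ has density $O(1)$ relative to the uniform law. The same holds for the pair $(x^{(l)},i_l)$ on $\{\pm1\}^X\times B'$.

Using Theorem 8 for the first bound and averaging over $i\in B'$ for the others, we get
$$\mathbb E\,d_l^3\lesssim t^{3/2},\qquad\mathbb E\|h^{(l+1)}-h^{(l)}\|\lesssim\sqrt{t/a},\qquad\mathbb E\sum_{j\in J}|h_{i_lj}|\lesssim t/a .$$
By Markov's inequality, with probability at least $3/4$,
$$\sum_ld_l^3\lesssim\sqrt a\,t^{3/2},\qquad\sum_l\|h^{(l+1)}-h^{(l)}\|\lesssim\sqrt t,\qquad\sum_l\sum_{j\in J}|h_{i_lj}|\lesssim t/\sqrt a.\tag{10}$$

The first bound and Hölder's inequality give $\|f^{(l)}\|\lesssim\sqrt n$ for all $l$. The second gives $\|h^{(l)}\|\lesssim\sqrt t$. By the third, $\langle h^{(l)},Z\rangle$ changes by only $O(\sqrt{t/a})$ along the walk, so for large $K$ it keeps its sign and has magnitude $\gtrsim\sqrt t$. Thus there is a constant $\kappa\in(0,1/3]$ such that (10) implies, for all $l$,
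$$\|h^{(l)}\|\asymp\sqrt t,\qquad|\cos(h^{(l)},Z)|\ge3\kappa,\qquad\cos(f^{(0)},Z)\ge2\kappa.\tag{11}$$

**No step is too long.** We claim that there is a constant $C_1$ such that, with probability at least $3/4$,
$$d_l\le\tfrac\kappa8|A(x^{(l)})|+C_1\sqrt t\quad\text{for all }l<N.\tag{12}$$
Let $\xi_i$ be the part of $\partial_if$ in the variables of $X$. Then $d_l\le2\sqrt{t/c_2}+2|\xi_{i_l}(x^{(l)})|$.

Split $B'$ into two nearly equal halves. Write $\xi_i$ as a sum of two forms with disjoint supports, each avoiding one half. If $|\xi_i|>\kappa|A|/16+\sqrt t$, then one of these forms, say $\xi$, satisfies $|\xi|>\sqrt t/2$ and $|A|<32|\xi|/\kappa$.

Take $x$ uniform, and condition on all variables outside the half that $\xi$ avoids. By Theorem 9, the last event has conditional probability $O(|\xi|/\sqrt{ta})$. Since $\mathbb E|\xi|\le\sqrt{|X|}$, its probability is $O(\sqrt{|X|/(ta)})$. By the density bound and a union bound over the $N$ steps, (12) fails with probability $O(\sqrt{|X|/t})$. This is at most $1/4$ for large $C$.

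**Disagreement along the walk.** We show that every walk satisfying (10) and (12) has
$$\sum_{l\le N}\nu(x^{(l)})\gtrsim a^{-1/4}.\tag{13}$$
Taking expectations and using the density bound then gives $\mathbb E\,\nu(x)\gtrsim a^{-3/4}$, which is (8). Put $T=8C_1/\kappa$. There are two possibilities.

*(a) We have $\|f^{(l)}\|\ge T\sqrt t$ whenever $A(x^{(l)})>0$.*

Let $\alpha_l=\cos(f^{(l)},Z)$. Let $r$ be the first index with $\alpha_r<\kappa$, and let $r'$ be the last index before $r$ with $\alpha_{r'}\ge2\kappa$. For $l<r$, (12) gives
$$|\alpha_{l+1}-\alpha_l|\le2d_l/\|f^{(l)}\|\le\kappa/2.$$
Since $\alpha_{r'}-\alpha_r>\kappa$, it follows that $\sum_{r'<l<r}d_l/\|f^{(l)}\|\ge\kappa/4$.

For $r'<l<r$ we have $\kappa\le\alpha_l<2\kappa$, so (F2) applies by (11). Hölder's inequality and (10) give
$$\frac\kappa4\le\Big(\sum_l\frac{d_l^3}{t^{3/2}}\Big)^{1/3}\Big(\sum_{r'<l<r}\Big(\frac{\sqrt t}{\|f^{(l)}\|}\Big)^{3/2}\Big)^{2/3}\lesssim a^{1/6}\Big(\sum_l\nu(x^{(l)})\Big)^{2/3}.$$
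This proves (13).

*(b) Some $l$ has $A(x^{(l)})>0$ and $\|f^{(l)}\|<T\sqrt t$.*

Then $A$ becomes nonpositive within $O(1)$ further steps. By (12), each of these steps changes the restriction of $f$ by $O(\sqrt t)$ in norm. So there are consecutive points $x,x'$ of the walk with $A(x)>0\ge A(x')$, at which the restrictions of $f$ and $g$ have norm $O(\sqrt t)$.

Since $|\langle h^x,Z\rangle|\gtrsim\sqrt t$, one of $f^x,g^x$ has $|\cos(\cdot,Z)|\ge\kappa_1$ for a constant $\kappa_1>0$. The same holds at $x'$. By (F1), it suffices to show that $\max\{\theta_x,\theta_{x'}\}\ge\varepsilon$ for a small constant $\varepsilon<\kappa_1/2$. Suppose not.

Then both $f^x$ and $g^x$ have $|\cos(\cdot,Z)|\ge\kappa_1/2$. Since the $\phi_j(x)$ are integers,
$$\tfrac{\kappa_1}2\|f^x\|\le|J|^{-1/2}\sum_{j\in J}|\phi_j(x)|\le|J|^{-1/2}\|f^x\|^2 .$$
So $\|f^x\|\asymp\sqrt t$, and likewise $\|g^x\|\asymp\sqrt t$. Put $\lambda=\|g^x\|/\|f^x\|\asymp1$. Then
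$$\|h^x-(\lambda-1)f^x\|=\|g^x-\lambda f^x\|\lesssim\varepsilon\sqrt t.\tag{14}$$
The same holds at $x'$, with a ratio $\lambda'$.

For small $\varepsilon$, (14) shows that $(\lambda-1)A(x)$ is nonzero and has the sign of $\langle h^x,Z\rangle$, and similarly at $x'$. That sign is the same at both points. Hence $\lambda-1$ and $\lambda'-1$ have strictly opposite signs.

We now select one index $j\in J$, using three counts.

- By (11) and Cauchy–Schwarz, $\eta_j(x)\ne0$ for at least $9\kappa^2|J|\gtrsim t$ indices.
- By (10), $\eta_j(x')=\eta_j(x)$ for all but $O(t/\sqrt a)$ indices.
- By (14), all but $O(\varepsilon^2t)$ indices satisfy $|\gamma_j(x)-\lambda\phi_j(x)|<\min\{1,\lambda\}$, as well as the corresponding bound at $x'$.

For small $\varepsilon$ and large $K$, some $j$ has all three properties. Since $\phi_j,\gamma_j,\eta_j$ take integer values, the last property implies
$$\operatorname{sgn}\gamma_j(x)=\operatorname{sgn}\phi_j(x),\qquad\operatorname{sgn}\big((\lambda-1)\phi_j(x)\big)=\operatorname{sgn}\eta_j(x)\ne0,$$
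and similarly at $x'$. So both $\phi_j$ and $\gamma_j$ change sign strictly between $x$ and $x'$.

A single flip changes each of them by at most $2$. Hence $\phi_j(x)=\gamma_j(x)=\pm1$, which contradicts $\eta_j(x)\ne0$. This proves (13) and completes the proof of Theorem 5. ∎

### 6.5 Decoding Graphs

*Proof of Theorem 6.* The upper bound follows from Theorem 5 and Lemma 11.

For the lower bound, let $G$ be a uniformly random graph with $n$ edges. Given $S$ and the decoder's random choices, there are at most $2^m$ possible outputs. Each is within distance $r=O(\sqrt n)$ of at most $(eM/r)^r$ graphs. Success with probability $1/2$ therefore requires
$$2^{m+1}(eM/r)^r\ge\binom Mn\ge(M/n)^n.$$
For large $n\le M/2$, this gives $m=\Omega(n\log(d^2/n))$. ∎
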